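# Functional independent component analysis: Fisher consistency and optimal estimation without truncation

Claude

*Autonomous unpublished manuscript*

**Summary.** Functional fourth-order blind identification is Fisher consistent when the mixing is confined to finitely many principal components and the mixed sources have distinct kurtoses. We remove both restrictions by replacing its fourth-order operator with one that weights the difference of two curves by a function of their midpoint. Under second moments only, one spectral decomposition recovers every non-Gaussian source of an arbitrary injective mixture of infinitely many sources. A version holds for a continuum of sources, as in Lévy-driven processes. Under bounded fourth moments, a ridge estimator is consistent for every mixing operator and attains the minimax rate over smoothness classes. When the demixing operator is bounded, the mixing functions are estimated at rate $\sqrt n$ with a Gaussian limit, whatever the eigenvalues of the covariance operator.

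*Keywords:* Affine invariance, Fisher consistency, FOBI operator, Hilbert space, Minimax rate, Simultaneous diagonalisation

## 1. Introduction

Independent component analysis (ICA) seeks to recover independent sources from linear mixtures of them. For random vectors, fourth-order blind identification (FOBI; Cardoso, 1989) does so by standardising the data and diagonalising a matrix of fourth moments. For a random function $X$ in a Hilbert space, standardisation is an obstacle, because the covariance operator $\Sigma$ has no bounded inverse.

Li et al. (2015) introduced a functional model, $\mathrm{FICM}(\Gamma)$, in which the variables $\langle\Gamma X,f_i\rangle$ are independent for a bounded operator $\Gamma$ and an eigenbasis $\{f_i\}$ of $\Sigma$. Their main result (Theorem 5.3) is that a functional FOBI procedure produces an independent sequence, provided that

(i) $\Gamma$ mixes only $f_1,\dots,f_k$, for a given finite $k$, and fixes the other $f_i$;

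(ii) the $k$ mixed sources have distinct kurtoses;

(iii) $E\|X\|^4<\infty$.

Condition (i) forces every mixed source to be a combination of the first $k$ principal scores. Condition (ii) excludes identically distributed sources, and FOBI cannot do without it.

We obtain the same conclusion, from a different operator, with none of these three conditions (Theorem 4.1). Finite variance suffices, and the demixing map may be unbounded. We then develop the sample theory, which Li et al. (2015) leave open: consistency, minimax rates and a central limit theorem.

Among later contributions, Virta et al. (2020) prove Fisher consistency of FOBI and JADE for multivariate functional data, again with the dependence confined to a finite-dimensional eigenspace. Vidal et al. (2025) define a penalised kurtosis operator in infinite dimension and study it as a tool for classification. Mondon et al. (2025) treat invariant coordinate selection on finite-dimensional approximations, and remark that infinite dimension would call for a different method. Gutch and Theis (2012) establish identifiability with infinitely many sources, and we make no claim to that. Auddy and Yuan (2023) give minimax rates in large but finite dimension. We know of no earlier Fisher consistent spectral procedure, and no rate of convergence, for a general mixture of infinitely many sources.

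Our operator has several finite-dimensional ancestors. Pairwise differences are used to build scatter matrices for ICA by Oja et al. (2006). Yeredor (2000) diagonalises Hessians of the log characteristic function, and Goyal et al. (2014) evaluate these at a random point to avoid kurtosis conditions. We borrow the idea of a randomly chosen weight from them. That Gaussian sources are the only undetected ones goes back to Lukacs (1942).

Sections 2 and 3 define the model and the operator. Section 4 contains the main theorem, and Section 5 treats affine invariance and a continuum of sources. Estimation is the subject of Section 6, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Unrestricted independent component model

Let $X$ be a random element of a real separable Hilbert space $\mathscr H$, with $E\|X\|^2<\infty$. We take $EX=0$ and, after replacing $\mathscr H$ by the closure of the range of $\Sigma=E(X\otimes X)$, we take $\Sigma$ injective. Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be its eigenvalues and $\{f_i\}$ a corresponding orthonormal basis (ONB).

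In infinite dimension $\Sigma^{-1/2}X$ is not a square-integrable element of $\mathscr H$, but its linear functionals exist. For $h\in\mathscr H$ put
$$\xi(h)=\sum_i\lambda_i^{-1/2}\langle h,f_i\rangle\langle X,f_i\rangle ,$$
where the series converges in $L^2$. This is the classical Loève–Parzen isometry (Hsing and Eubank, 2015). It maps $\mathscr H$ onto the $L^2$-closure $\mathscr L(X)$ of $\{\langle w,X\rangle:w\in\mathscr H\}$, and $\xi(\Sigma^{1/2}w)=\langle w,X\rangle$.

**Definition 2.1** *We write $X\sim\mathrm{UICM}$ (unrestricted independent component model) if there is an ONB $\{u_j\}$ of $\mathscr H$ for which the variables $Z_j=\xi(u_j)$ are independent. The $Z_j$ are the sources, and $a_j=E(Z_jX)=\Sigma^{1/2}u_j$ are the mixing functions. A source is regular if $Z_j=\langle w_j,X\rangle$ for some $w_j\in\mathscr H$.*

Equivalently, $\mathscr L(X)$ has an ONB of independent variables. In that case $X=\sum_jZ_ja_j$.

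**Proposition 2.2** *(a) If $X\sim\mathrm{FICM}(\Gamma)$ with $\Gamma$ injective, then $X\sim\mathrm{UICM}$. The sources are the nondegenerate $\langle\Gamma X,f_i\rangle$, standardised, and all are regular.*

*(b) Let $Z_j$ be independent with mean 0 and variance 1, and let $\sum_j\|a_j\|^2<\infty$. If $A:x\mapsto\sum_jx_ja_j$ is injective on $\ell^2$, then $X=\sum_jZ_ja_j\sim\mathrm{UICM}$, with sources $Z_j$.*

Some condition on $\Gamma$ is needed in (a), since every $X$ satisfies $\mathrm{FICM}(0)$. Under (i) and (ii) injectivity is automatic, because the $k$ mixed sources are independent and nondegenerate.

## 3. Midpoint operator and its relation to FOBI

Let $X'$ be an independent copy of $X$, with isometry $\xi'$, and set
$$S=\frac{X+X'}{\sqrt2},\quad D=\frac{X-X'}{\sqrt2},\quad \eta(h)=\frac{\xi(h)+\xi'(h)}{\sqrt2},\quad \delta(h)=\frac{\xi(h)-\xi'(h)}{\sqrt2}.$$

**Definition 3.1** *For a bounded measurable $g:\mathscr H\to\mathbb R$, the midpoint operator $K_g$ is defined by*
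$$\langle h,K_gh'\rangle=\operatorname{cov}\{g(S),\,\delta(h)\delta(h')\},\qquad h,h'\in\mathscr H. \tag{1}$$

Since $E\delta(h)^2=\|h\|^2$, this is a bounded self-adjoint operator, with $\|K_g\|\le\sup g-\inf g$. It satisfies
$$\Sigma^{1/2}K_g\Sigma^{1/2}=E\big[\{g(S)-Eg(S)\}\,D\otimes D\big], \tag{2}$$
so diagonalising $K_g$ amounts to diagonalising $\Sigma$ and the right-hand side of (2) simultaneously.

FOBI corresponds to a quadratic weight. If fourth moments exist and $g(S)=\sum_{i\le k}\eta(f_i)^2$, the form (1) has matrix $\frac12[E\{(YY^{\mathsf T})^2\}-(k+2)I]$ on $f_1,\dots,f_k$, where $Y=(\xi(f_1),\dots,\xi(f_k))^{\mathsf T}$. This weight diverges as $k\to\infty$ and sees only kurtoses. Trigonometric weights lead to the Hessians of Yeredor (2000). We use
$$g_c(s)=\exp(-\|s-c\|^2/2),\qquad c\in\mathscr H,$$
and write $K_c$ for $K_{g_c}$. Other bandwidths are obtained by rescaling $X$.

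A statement holds *for almost every $c$* if it holds outside a set that is null for every Gaussian measure on $\mathscr H$ with injective covariance operator. Such a centre is found by drawing one Gaussian curve. A nonzero mean of $X$ only translates $c$, so it does not affect these statements.

## 4. Fisher consistency

The main result is the following.

**Theorem 4.1** *Let $E\|X\|^2<\infty$ and $X\sim\mathrm{UICM}$.*

*(a) For every bounded measurable $g$ and every $j$, we have $K_gu_j=\tau_j(g)u_j$, where $\tau_j(g)=\operatorname{cov}\{g(S),\delta(u_j)^2\}$. If $Z_j$ is Gaussian, then $\tau_j(g)=0$.*

*(b) For almost every $c$, the numbers $|\tau_j(g_c)|$ belonging to the non-Gaussian sources are positive and pairwise distinct.*

*(c) For such $c$, let $\{h_i\}$ be any ONB of eigenfunctions of $K_c$. Then the sequence $\{\xi(h_i)\}$ is independent. Its members with nonzero eigenvalue are, up to sign, exactly the non-Gaussian sources. The others are standard Gaussian.*

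No procedure can recover more, since a rotation of the Gaussian sources gives another valid set of sources. The theorem covers, for example, infinitely many identically distributed non-Gaussian sources, even if their kurtosis is 3 or infinite.

Three lemmas carry the proof. The first shows that $K_g$ respects every splitting into independent parts. The second shows that $S$ is informative about $\delta(h)^2$ unless $\xi(h)$ is Gaussian. The third shows that almost every centre detects this information. For a closed subspace $\mathscr M$, let $\mathcal F_{\mathscr M}$ be the $\sigma$-field generated by $\{\eta(h):h\in\mathscr M\}$.

**Lemma 4.2** *Suppose that the families $\xi(\mathscr M)$ and $\xi(\mathscr M^\perp)$ are independent. Then $\mathcal F_{\mathscr M}$ and $\mathcal F_{\mathscr M^\perp}$ are independent and, for $h\in\mathscr M$ and $h'\in\mathscr M^\perp$,*
$$E\{\delta(h)\delta(h')\mid S\}=0,\qquad E\{\delta(h)^2\mid S\}=E\{\delta(h)^2\mid\mathcal F_{\mathscr M}\}.$$

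**Lemma 4.3** *If $h\ne0$ and $E\{\delta(h)^2\mid S\}$ is almost surely constant, then $\xi(h)$ is Gaussian.*

**Lemma 4.4** *If $V$ is integrable, then $\Phi(c)=E\{Vg_c(S)\}$ is continuous. Unless $E(V\mid S)=0$ almost surely, $\Phi(c)\neq0$ for almost every $c$.*

## 5. Affine invariance and a continuum of sources

The invariance in Theorem 6.1 of Li et al. (2015) concerns maps that act on the first $k$ eigenfunctions only. Here it holds for all bounded injective maps.

**Corollary 5.1** *Let $X\sim\mathrm{UICM}$, and let $A$ be a bounded injective operator from $\mathscr H$ into a separable Hilbert space. For almost every choice of the two centres, the components with nonzero eigenvalue obtained from $X$ and from $AX+b$ coincide up to signs and order.*

Li et al. (2015) set aside models whose sources are indexed by an interval. The midpoint operator handles them as well, with spectral projections in place of eigenfunctions. Let $(\Theta,\mathcal A,\nu)$ be a probability space, and let $\phi\mapsto Z(\phi)$ be a linear isometry from $L^2(\nu)$ onto $\mathscr L(X)$. We identify $L^2(\nu)$ with $\mathscr H$ in such a way that $Z=\xi$.

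**Theorem 5.2** *Suppose that, for every $B\in\mathcal A$, the families $\{Z(\phi1_B)\}_\phi$ and $\{Z(\phi1_{B^c})\}_\phi$ are independent, and that no $Z(\phi)$ with $\phi\ne0$ is Gaussian.*

*(a) Every $K_g$ is multiplication by a bounded function on $\Theta$.*

*(b) If $\{c_m\}$ is dense in $\mathscr H$, the joint spectral projections of the commuting operators $K_{c_m}$ are exactly the multiplications by $1_B$, $B\in\mathcal A$.*

Thus the midpoint operators determine all the spaces $\{Z(\phi1_B)\}_\phi$, that is, the sources up to relabelling.

An example is $X=\int_0^1a(t)\,dL_t$, where $L$ is a centred non-Gaussian Lévy process with $\operatorname{var}L_1=1$, $\int\|a(t)\|^2dt<\infty$, and $\phi\mapsto\int a\phi$ is injective on $L^2[0,1]$. The isometry $Z(\phi)=\int\phi\,dL$ is onto $\mathscr L(X)$ by the argument for Proposition 2.2(b). For $\phi\neq0$, the variable $Z(\phi)$ has a nonzero Lévy measure, so it is not Gaussian. Lévy processes themselves and Lévy-driven Ornstein–Uhlenbeck processes started at zero are of this form.

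## 6. Estimation

Let $X_1,\dots,X_n$ be fully observed independent copies of $X\sim\mathrm{UICM}$. Throughout this section we assume that, for some $\beta\ge3$,
$$\sup_jEZ_j^4\le\beta. \tag{3}$$
Fix a measurable $g:\mathscr H\to[0,1]$ and write $K=K_g$. The variables $\delta(u_j)^2$ are independent with variances at most $\beta$, so Bessel's inequality gives $\sum_j\tau_j^2\le\beta$. Hence $K$ is compact.

Write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of a compact operator, with $\sigma_0=\infty$. Number the sources with nonzero eigenvalue so that $|\tau_j|=\sigma_j(K)$, and put
$$\Delta_j=\min\{\sigma_{j-1}(K)-\sigma_j(K),\ \sigma_j(K)-\sigma_{j+1}(K)\}.$$
By Theorem 4.1, for $g=g_c$ and almost every $c$, every non-Gaussian source receives a number $j$ and has $\Delta_j>0$.

### 6.1. Sources

Let $U_n$ denote the average over all pairs of distinct observations, substituted for $(X,X')$, and define
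$$\hat\Sigma=U_n(D\otimes D),\qquad \hat M=U_n\big[\{g(S)-U_ng(S)\}\,D\otimes D\big].$$
The first is the usual sample covariance operator. For $\rho>0$, solve
$$\hat Mw=\tau(\hat\Sigma+\rho I)w,\qquad\langle w,(\hat\Sigma+\rho I)w\rangle=1. \tag{4}$$
Solutions with $\tau\neq0$ lie in the span of the centred data, so (4) is a matrix eigenproblem of order less than $n$. Let $\hat w_j$ be the solution with the $j$th largest $|\tau|$, and let $\hat w_j=0$ if there are fewer than $j$ nonzero eigenvalues. The $j$th demixed score of a curve $x$ is $\hat Z_j(x)=\langle\hat w_j,x-\bar X\rangle$.

The loss of an estimator $\hat Z$ is measured on a new curve $X$ with sources $Z_j$:
$$\ell_j(\hat Z)=\min_\pm E\big[\{\hat Z(X)\pm Z_j\}^2\mid X_1,\dots,X_n\big].$$
As in ridge regression (Caponnetto and De Vito, 2007), it is governed by an effective dimension and a bias,
$$d(\rho)=\sum_i\frac{\lambda_i}{\lambda_i+\rho},\qquad b_j(\rho)=\|\rho(\Sigma+\rho I)^{-1}u_j\|.$$
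Dominated convergence shows that, as $\rho\to0$,
$$\rho\,d(\rho)\to0,\qquad b_j(\rho)\to0,\qquad\text{and } b_j(\rho)^2=o(\rho)\text{ if $Z_j$ is regular.} \tag{5}$$

**Theorem 6.1** *Assume (3) and $\Delta_j\ge\Delta>0$. There are a constant $C$, depending only on $\beta$ and $\Delta$, and a number $\rho_0>0$, not depending on $n$, such that for all $n\ge4$, $0<\rho<\rho_0$ and $x>0$,*
$$P\Big[\ell_j(\hat Z_j)>x\Big\{\frac{d(\rho)}n+b_j(\rho)^2\Big\}\Big]\le\frac Cx+C\Big\{\frac{d(\rho)\log^2n}{n}\Big\}^{1/4}.$$
*For $j=1$ one may take $\rho_0=\infty$. In particular, $\ell_j(\hat Z_j)\to0$ in probability whenever $n^{-1}\log^2n\le\rho\to0$.*

Hence, for almost every $c$, the single choice $\rho=n^{-1/2}$ estimates each non-Gaussian source consistently, regular or not, whatever the mixing.

### 6.2. Optimality

Fix $r\in(0,1]$ and a covariance operator $\Sigma$ of infinite rank with $\sum_{i>k}\lambda_i\le C_0k\lambda_{k+1}$ for all $k\ge1$. Polynomial and exponential decay both qualify. Let $\mathcal P$ be the class of centred UICM laws with covariance $\Sigma$ that satisfy (3), $\Delta_1\ge\Delta$ and $\|\Sigma^{-r}u_1\|\le B$. Put
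$$k_n=\max\{k\ge0:k/n\le\lambda_{k+1}^{2r}\}.$$

**Theorem 6.2** *(a) With $\rho=\lambda_{k_n+2}$,*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\{\ell_1(\hat Z_1)>xk_n/n\}=0.$$
*(b) Let $B>\lambda_1^{-r}$ and $g=g_c$. For almost every $c$ and all sufficiently small $\Delta$, there is $x_0>0$ such that*
$$\liminf_{n\to\infty}\inf_{\hat Z}\sup_{P\in\mathcal P}P\{\ell_1(\hat Z)\ge x_0k_n/n\}\ge\tfrac12,$$
*where the infimum is over all estimators, linear or not.*

If $\lambda_i\asymp i^{-\alpha}$, the minimax rate is therefore $n^{-2r\alpha/(2r\alpha+1)}$. If $\lambda_i\asymp e^{-\alpha i}$, it is $(\log n)/n$.

### 6.3. Mixing functions

Although the sources cannot in general be estimated at the parametric rate, the mixing functions can. We use one step of the FastICA type (Hyvärinen, 1999), with sample splitting as in Schick (1986).

Write $Z=Z_j$ and $a=a_j$, and fix their sign by requiring $\langle e,a\rangle>0$ for a chosen $e\in\mathscr H$ not orthogonal to $a$. Let $\psi:\mathbb R\to\mathbb R$ have bounded first and second derivatives, and put
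$$q(z)=\psi(z)-zE\psi'(Z),\qquad\vartheta=E\{Zq(Z)\}.$$
Take $n$ even and split the sample into halves. On one half compute $\hat Z_j$ with $\rho=n^{-1/2}$, signed so that $\langle e,\hat\Sigma\hat w_j\rangle\ge0$. On the other half, whose empirical moments carry a star, compute $Y=\hat Z_j(X)$, $\hat q(y)=\psi(y)-yE_*\psi'(Y)$ and
$$\tilde a=\operatorname{var}_*(Y)^{1/2}\,\frac{\operatorname{cov}_*\{\hat q(Y),X\}}{\operatorname{cov}_*\{\hat q(Y),Y\}}. \tag{6}$$
Exchange the halves, and let $\hat a$ be the average of the two values of $\tilde a$.

**Theorem 6.3** *Assume (3), $\Delta_j>0$, $\vartheta\ne0$ and that $Z$ is regular. Then $\sqrt n(\hat a-a)$ converges in distribution in $\mathscr H$ to a centred Gaussian element with covariance operator*
$$\frac{EZ^4-1}4\,a\otimes a+\frac{\operatorname{var}q(Z)}{\vartheta^2}\,(\Sigma-a\otimes a).$$
*For $\psi(y)=\exp\{-(y-t)^2/2\}$, the condition $\vartheta\ne0$ holds for all but countably many $t$.*

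No decay or spacing of the $\lambda_i$ is required. Under (3) and for almost every $c$, the theorem applies to every non-Gaussian source of $\mathrm{FICM}(\Gamma)$ with $\Gamma$ injective. The limit does not involve the laws of the other sources.

## 7. Concluding remarks

The finite-order assumption in functional ICA can be avoided by standardising linear functionals in place of the curve and by using a bounded weight. Choosing that weight at random also removes the conditions on kurtoses.

Some limitations remain. The sample theory needs (3), whereas the population theory needs only second moments. The optimal $\rho$ in Theorem 6.2 depends on $r$ and $\Sigma$, and we have not studied its data-driven choice. The gaps $\Delta_j$ are positive but may be small, so the centre and the bandwidth will matter in finite samples. Discretely observed curves, and estimation in the setting of Theorem 5.2, are not treated here.

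## A. Appendix

**Proof of Proposition 2.2:** The adjoint of a bounded injective operator has dense range. In (a), the $\Gamma^*f_i$ therefore span a dense subspace of $\mathscr H$, so the independent variables $\langle X,\Gamma^*f_i\rangle$ span a dense subspace of $\mathscr L(X)$. In (b), $\langle w,X\rangle=\sum_j(A^*w)_jZ_j$, so $\mathscr L(X)$ is the closed span of the $Z_j$. □

**Proof of Lemma 4.2:** Each $\eta(h)$ is an $L^2$-limit of linear functionals of $S$, and $\langle w,S\rangle=\eta(\Sigma^{1/2}w)$. So, up to null sets, $S$ generates $\mathcal F_{\mathscr M}\vee\mathcal F_{\mathscr M^\perp}$. The families $\{\eta(h),\delta(h):h\in\mathscr M\}$ and $\{\eta(h),\delta(h):h\in\mathscr M^\perp\}$ are independent. Hence, for integrable functions $V$ of the first and $V'$ of the second,
$$E(VV'\mid S)=E(V\mid\mathcal F_{\mathscr M})\,E(V'\mid\mathcal F_{\mathscr M^\perp}).$$
Taking $V=\delta(h)^2$ and $V'=1$ gives the second identity. Exchanging $X$ and $X'$ fixes $\eta$ and changes the sign of $\delta$. Thus $E\{\delta(h)\mid\mathcal F_{\mathscr M}\}=0$, which gives the first. □

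**Proof of Lemma 4.3:** This is the argument of Lukacs (1942). Take $\|h\|=1$, so that the constant is 1, and let $\chi$ be the characteristic function of $\xi(h)$. Then
$$0=E\big[\{\delta(h)^2-1\}e^{\mathrm i\sqrt2\,t\eta(h)}\big]=\chi'(t)^2-\chi(t)\chi''(t)-\chi(t)^2.$$
On the maximal interval around 0 where $\chi\ne0$, we get $(\chi'/\chi)'=-1$, and so $\chi(t)=e^{-t^2/2}$. By continuity this interval has no finite endpoint. □

**Proof of Lemma 4.4:** Continuity follows from dominated convergence. We have
$$e^{\|c\|^2/2}\Phi(c)=E\big(Ve^{-\|S\|^2/2}e^{\langle c,S\rangle}\big). \tag{7}$$
If $c$ is replaced by $c+\mathrm it$, the integrand has modulus at most $|V|e^{\|c\|^2/2}$. So on each finite-dimensional affine subspace, (7) extends to an entire function of the coordinates.

Suppose that $\Phi\equiv0$. Analytic continuation along lines through 0 gives $E(Ve^{-\|S\|^2/2}e^{\mathrm i\langle t,S\rangle})=0$ for all $t\in\mathscr H$. A finite signed Borel measure on $\mathscr H$ is determined by its Fourier transform, so $E(V\mid S)=0$.

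Now suppose that $\Phi\not\equiv0$. Let $\mu$ be a Gaussian measure with injective covariance, and let $\mathscr H_m$ be the span of the first $m$ eigenfunctions of that covariance. Then $\mu$ is the product of an absolutely continuous measure on $\mathscr H_m$ and a measure on $\mathscr H_m^\perp$. Let $N_m$ be the closed set of those $c$ for which $\Phi$ vanishes on all of $c+\mathscr H_m$. The zero set of a nonzero real analytic function is Lebesgue null, so Fubini's theorem gives $\mu(\Phi=0)=\mu(N_m)$ for every $m$. The sets $N_m$ decrease. Their intersection is empty, because $\bigcup_m\mathscr H_m$ is dense and $\Phi$ is continuous. Hence $\mu(\Phi=0)=0$. □

**Proof of Theorem 4.1:** (a) Apply Lemma 4.2 with $\mathscr M=\operatorname{span}(u_j)$. It gives $\langle h',K_gu_j\rangle=0$ for all $h'\perp u_j$, so $u_j$ is an eigenfunction. Put $V_j=\delta(u_j)^2-1$, so that $\tau_j(g)=E\{V_jg(S)\}$. By the same lemma, $m_j:=E(V_j\mid S)=E\{V_j\mid\eta(u_j)\}$. If $Z_j$ is Gaussian, then $\delta(u_j)$ and $\eta(u_j)$ are independent, so $m_j=0$ and $\tau_j(g)=0$.

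(b) The $m_j$ are independent. By Lemma 4.3, $m_j$ is nonconstant when $Z_j$ is non-Gaussian. For two different non-Gaussian sources, neither $m_j+m_l$ nor $m_j-m_l$ can vanish almost surely, as $m_j$ would then be independent of itself. Apply Lemma 4.4 to the countably many variables $V_j$ and $V_j\pm V_l$ formed from non-Gaussian sources.

(c) By (a) and (b), each nonzero eigenvalue of $K_c$ is simple and its eigenfunction is the $u_j$ of a non-Gaussian source. Every such $u_j$ arises in this way. The kernel is the closed span of the remaining $u_j$. Its image under $\xi$ is a jointly Gaussian family independent of the non-Gaussian sources, and orthonormal members of such a family are independent. □

**Proof of Corollary 5.1:** Since $A^*$ has dense range, $\mathscr L(AX)=\mathscr L(X)$. So $AX\sim\mathrm{UICM}$ with the same sources, and Theorem 4.1(c) applies to both. The shift $b$ translates the centre. Any part of the centre orthogonal to the closure of the range of $A$ only multiplies the weight by a positive constant. □

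**Proof of Theorem 5.2:** (a) By Lemma 4.2, $K_g$ commutes with multiplication by each $1_B$. With $\tau_g=K_g1$, we get $K_g1_B=\tau_g1_B$ for all $B$. It follows that $|\tau_g|\le\|K_g\|$ almost everywhere and that $K_g$ is multiplication by $\tau_g$.

(b) Let $\mathcal G$ be the $\sigma$-field generated by the multipliers of the $K_{c_m}$. The joint spectral projections are the multiplications by indicators of sets in $\mathcal G$. We must therefore show that each $B\in\mathcal A$ belongs to $\mathcal G$ up to a null set.

Let $\phi=\nu(B\mid\mathcal G)^{1/2}$. Then $\|\phi\|=\|1_B\|$ and $\langle\phi,K_{c_m}\phi\rangle=\langle1_B,K_{c_m}1_B\rangle$ for all $m$. So $V=\delta(1_B)^2-\delta(\phi)^2$ satisfies $E\{Vg_c(S)\}=0$ for each $c=c_m$, and by continuity for all $c$. Lemma 4.4 gives $E(V\mid S)=0$. Splitting $\phi=\phi1_B+\phi1_{B^c}$ and using Lemma 4.2, we obtain
$$E\{\delta(\phi1_{B^c})^2\mid S\}=E\{\delta(1_B)^2\mid S\}-E\{\delta(\phi1_B)^2\mid S\}.$$
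By the same lemma the two sides are independent, so both are constant. Lemma 4.3 and the absence of Gaussian elements force $\phi1_{B^c}=0$. As $0\le\phi\le1$ and $\int\phi^2d\nu=\nu(B)$, we conclude that $\phi=1_B$ almost everywhere. □

For the next lemma and the proof of Theorem 6.1, $C$ denotes constants depending only on $\beta$ and $\Delta$. Write $d=d(\rho)$, $\varepsilon=(d\log^2n/n)^{1/4}$, $\Sigma_\rho=\Sigma+\rho I$, $R=\Sigma\Sigma_\rho^{-1}$ and $K_\rho=R^{1/2}KR^{1/2}$. Define $F$ and $G$ by
$$J:=\Sigma_\rho^{-1/2}(\hat\Sigma+\rho I)\Sigma_\rho^{-1/2}=I+F,\qquad \tilde K:=\Sigma_\rho^{-1/2}\hat M\Sigma_\rho^{-1/2}=K_\rho+G.$$

**Lemma A.1** *Assume (3), $n\ge4$ and $\varepsilon\le1$. Then $E(\|F\|+\|G\|)\le C\varepsilon$, and $E(\|Fh\|^2+\|Gh\|^2)\le Cd/n$ for every unit vector $h$.*

**Proof:** The variables $\delta_l=\delta(u_l)$ are independent and standardised, with $E\delta_l^4=(EZ_l^4+3)/2\le\beta$. Expanding the fourth power of a sum of independent variables gives
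$$E\xi(h)^4\le\beta\|h\|^4,\qquad E\delta(h)^4\le\beta\|h\|^4. \tag{8}$$
Let $W=\Sigma_\rho^{-1/2}D$, so that $\langle h,W\rangle=\delta(R^{1/2}h)$. Minkowski's inequality, applied to $\|W\|^2=\sum_i\langle f_i,W\rangle^2$, gives $E\|W\|^4\le\beta d^2$. Also $\|W\|^2=\sum_{l,l'}R_{ll'}\delta_l\delta_{l'}$, where $R_{ll'}=\langle u_l,Ru_{l'}\rangle$. Hence
$$\operatorname{var}\|W\|^2=\sum_lR_{ll}^2\operatorname{var}(\delta_l^2)+2\sum_{l\ne l'}R_{ll'}^2\le\beta\operatorname{tr}R^2\le\beta d. \tag{9}$$

For a function $\gamma$ with $|\gamma|\le1$, let $F_\gamma=(U_n-E)\{\gamma(S)W\otimes W\}$. Let $\bar F_\gamma$ be the same expression with $U_n$ replaced by the mean over $m=\lfloor n/2\rfloor$ disjoint pairs. Since $F_\gamma$ is an average of copies of $\bar F_\gamma$ (Hoeffding, 1963), Jensen's inequality reduces both kinds of bound for $F_\gamma$ to the same bounds for $\bar F_\gamma$. First, by (8) and the Cauchy–Schwarz inequality,
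$$E\|\bar F_\gamma h\|^2\le m^{-1}E(\langle h,W\rangle^2\|W\|^2)\le\beta d/m.$$

For the operator norm we follow Rudelson (1999). If $A_i$ are symmetric matrices of order at most $m$ and $\epsilon_i$ are independent random signs, then
$$E\Big\|\sum_i\epsilon_iA_i\Big\|\le\Big\{2\log(2m)\Big\|\sum_iA_i^2\Big\|\Big\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Symmetrise, and apply this conditionally to $A_i=\gamma(S_i)W_i\otimes W_i$ on the span of $W_1,\dots,W_m$. Since $\sum_iA_i^2\le\max_i\|W_i\|^2\sum_iW_i\otimes W_i$ and $\|R\|\le1$, we obtain
$$E\|\bar F_\gamma\|\le\theta\,(1+E\|\bar F_1\|)^{1/2},\qquad\theta^2=\frac{8\log(2m)}m\,E\max_{i\le m}\|W_i\|^2 .$$
The case $\gamma=1$ gives $E\|\bar F_1\|\le\theta+\theta^2$, and then $E\|\bar F_\gamma\|\le\theta+\theta^2$ for every $\gamma$. By (9), $E\max_i\|W_i\|^2\le d+(m\beta d)^{1/2}$, so $\theta\le C\varepsilon$.

Finally, $F=F_1$ and, by (2), $G=F_\gamma-\{U_n\gamma(S)\}(R+F)$ for $\gamma=g-Eg(S)$. Both claims follow, because $|U_n\gamma(S)|\le1$, $E\{U_n\gamma(S)\}^2\le1/m$ and $\|R\|^2\le d$. □

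**Proof of Theorem 6.1:** We may assume $\varepsilon\le1$. Write $u=u_j$, $\tau=\tau_j$ and $b=b_j(\rho)$, and note that $\Delta\le|\tau|\le\|K\|\le1$.

Since $\|R\|\le1$, we have $\sigma_{j+1}(K_\rho)\le\sigma_{j+1}(K)\le|\tau|-\Delta$ for every $\rho$. Since $K$ is compact and $R^{1/2}\to I$ strongly, $\|K_\rho-K\|\to0$ as $\rho\to0$. Choose $\rho_0$ such that $\sigma_{j-1}(K_\rho)\ge|\tau|+\Delta/2$ for $\rho<\rho_0$. For $j=1$ this is no restriction.

Let $T=J^{-1/2}\tilde KJ^{-1/2}$ and $\Omega_0=\{\|F\|+\|G\|\le\kappa\Delta\}$. If the absolute constant $\kappa$ is small enough, then $\|F\|\le1/2$ and $\|T-K_\rho\|\le\Delta/4$ on $\Omega_0$. By Lemma A.1, $P(\Omega_0^c)\le C\varepsilon$. From now on we work on $\Omega_0$, where
$$\sigma_{j+1}(T)\le|\tau|-3\Delta/4,\qquad\sigma_{j-1}(T)\ge|\tau|+\Delta/4. \tag{10}$$

Put $v=\Sigma_\rho^{1/2}\hat w_j$ and $y=J^{1/2}v$. By (4), $y$ is a unit eigenfunction of $T$ whose eigenvalue has modulus $\sigma_j(T)$, or else $y=0$ and $\sigma_j(T)=0$. In both cases, (10) shows that the spectrum of $T$ on $y^\perp$ is at distance at least $\Delta/4$ from $\tau$. Write $J^{1/2}u=\alpha y+y'$ with $y'\perp y$. Choose the sign of $\hat w_j$ so that $\alpha\ge0$, and take $\alpha=0$ if $y=0$. Then
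$$\|y'\|\le\frac4\Delta\|(T-\tau I)J^{1/2}u\|=\frac4\Delta\|J^{-1/2}(\tilde K-\tau J)u\|.$$
From $\alpha^2+\|y'\|^2=1+\langle u,Fu\rangle$ we get $|1-\alpha|\le\|y'\|+\|Fu\|$. Hence $\|J^{1/2}(v-u)\|\le2\|y'\|+\|Fu\|$.

Since $Ku=\tau u$,
$$(\tilde K-\tau J)u=Gu-\tau Fu+(R^{1/2}K+\tau I)(R^{1/2}-I)u,$$
and $\|(I-R^{1/2})u\|\le\|(I-R)u\|=b$. Combining these bounds,
$$\|v-u\|\le C(\|Fu\|+\|Gu\|+b). \tag{11}$$

For a new curve, $\hat Z_j(X)-Z_j=\xi(R^{1/2}v-u)-\langle v,\Sigma_\rho^{-1/2}\bar X\rangle$. As $\|v\|^2\le2$,
$$\ell_j(\hat Z_j)\le(\|v-u\|+b)^2+2\|\Sigma_\rho^{-1/2}\bar X\|^2.$$
The last squared norm has mean $d/n$. By (11) and Lemma A.1, $E\{\ell_j(\hat Z_j)1_{\Omega_0}\}\le C(d/n+b^2)$, and Markov's inequality gives the stated bound. If $n^{-1}\log^2n\le\rho\to0$, then $\varepsilon^4\le\rho\,d(\rho)$, and consistency follows from (5). □

**Proof of Theorem 6.2:** Write $k=k_n$. Then $k\to\infty$, and $\lambda_{k+1}\le\operatorname{tr}\Sigma/k$ gives $k=O(n^{1/(1+2r)})$.

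(a) Since $\rho\lambda^r/(\lambda+\rho)\le\rho^r$ and $k$ is maximal, $b_1(\rho)^2\le B^2\rho^{2r}<B^2(k+1)/n$. Moreover,
$$d(\rho)\le k+1+\rho^{-1}\sum_{i>k+1}\lambda_i\le(1+C_0)(k+1).$$
Apply Theorem 6.1 with $j=1$.

(b) Let $Z$ follow the equal mixture of $N(-2^{-1/2},1/2)$ and $N(2^{-1/2},1/2)$, so that $EZ^2=1$ and $EZ^4=5/2$. Its log density with respect to $N(0,1)$ is
$$\Lambda(z)=\text{const}-z^2/2+\log\cosh(\sqrt2z),$$
which satisfies $|\Lambda''|\le1$ and $|\Lambda'(z)|\le|z|$. Let $\zeta_i$ be independent standard Gaussian variables, independent of $Z$. For a unit vector $u=\sum_iu^if_i$ with finitely many nonzero coordinates, let $P_u$ be the law of
$$\sum_i\lambda_i^{1/2}\Big\{\zeta_i+u^i\Big(Z-\sum_lu^l\zeta_l\Big)\Big\}f_i. \tag{12}$$
This is a UICM law with covariance $\Sigma$ whose only non-Gaussian source is $\xi(u)=Z$. Its density with respect to $N(0,\Sigma)$ is $\exp\Lambda(\xi(u))$.

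Under $P_u$ we have $K_c=\tau(u)\,u\otimes u$. By Theorem 4.1, $\tau(f_1)\neq0$ for almost every $c$. Fix such a $c$, and let $\Delta<|\tau(f_1)|$. The element (12) is mean-square continuous in $u$, while $Z$ does not depend on $u$. As $g_c$ is bounded and continuous, $|\tau(u)|\ge\Delta$ for all $u$ near $f_1$.

Under $P_u$, the difference $\xi(u')-\xi(u)$ has second moment $\|u-u'\|^2$. It equals $-\frac12\|u-u'\|^2Z$ plus a centred variable independent of $Z$. Taylor's formula therefore bounds the Kullback–Leibler divergence:
$$\mathrm{KL}(P_u,P_{u'})=E_u\{\Lambda(\xi(u))-\Lambda(\xi(u'))\}\le\|u-u'\|^2. \tag{13}$$

For $k\ge8$ there are at least $2^{k/8}$ vectors $\omega\in\{-1,1\}^k$ with pairwise Hamming distances at least $k/8$ (Tsybakov, 2009, Lemma 2.9). With $\kappa_1=\min(1/100,B^2-\lambda_1^{-2r})$ and $t^2=\kappa_1/n$, set
$$u_\omega=(1-kt^2)^{1/2}f_1+t\sum_{i=1}^k\omega_if_{i+1}.$$
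Then $\|\Sigma^{-r}u_\omega\|^2\le\lambda_1^{-2r}+\kappa_1\le B^2$, and $u_\omega\to f_1$ uniformly in $\omega$. So all the laws $P_{u_\omega}$ belong to $\mathcal P$ for large $n$. Distinct members $u,u'$ of this family satisfy
$$kt^2/2\le\|u-u'\|^2\le4kt^2,\qquad\|u+u'\|^2\ge kt^2/2.$$

We claim that, for large $n$, no function has loss below $x_n=kt^2/1600$ under both $P_u$ and $P_{u'}$. By (13) and Pinsker's inequality, the total variation distance between these laws tends to 0 uniformly. If such a function existed, Chebyshev's inequality under each law would give, for one choice of sign,
$$P_u\{\xi(u\pm u')^2>400x_n\}\le2/100+o(1).$$
But $400x_n\le\|u\pm u'\|^2/2$, and (8) holds here with $\beta=3$. By the Paley–Zygmund inequality this probability is at least $1/12$, which proves the claim.

Any estimator thus yields a test that identifies $\omega$ whenever the loss is below $x_n$. By Fano's inequality and (13), the maximal error probability of that test is at least
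$$1-\frac{4\kappa_1k+\log2}{(k/8)\log2},$$
which exceeds $1/2$ for large $n$. Take $x_0=\kappa_1/1600$. □

**Proof of Theorem 6.3:** By Theorem 6.1 and (5), the first-stage loss is $o_P(n^{-1/2})$. With the sign used in (11), $\hat\Sigma\hat w_j=\Sigma_\rho^{1/2}(R+F)v\to\Sigma^{1/2}u_j=a$ in probability. So the sign rule selects that sign with probability tending to 1.

We show that, with the sum running over the second half of the sample,
$$\tilde a-a=\frac2n\sum_i\mathrm{IF}(X_i)+o_P(n^{-1/2}),\qquad \mathrm{IF}=\frac{Z^2-1}2\,a+\frac{q(Z)-Eq(Z)}{\vartheta}\,(X-Za). \tag{14}$$
By conditioning on the first half and passing to subsequences, it suffices to prove (14) when $Y=t_0+\sum_lv_lZ_l$ has deterministic coefficients, depending on $n$, with
$$t_0^2+(v_j-1)^2+\sum_{l\ne j}v_l^2=o(n^{-1/2}). \tag{15}$$
Put $\omega_n=E\psi'(Y)$, $q_n(y)=\psi(y)-\omega_ny$ and $Q=X-Ya/v_j$. By (8), we have $Y\to Z$, $q_n(Y)\to q(Z)$ and $Q\to X-Za$ in $L^4$. Formula (6) becomes
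$$\tilde a=\operatorname{var}_*(Y)^{1/2}\Big[\frac a{v_j}+\frac{\operatorname{cov}_*\{\hat q(Y),Q\}}{\operatorname{cov}_*\{\hat q(Y),Y\}}\Big]. \tag{16}$$

We use the following fact. If scalar functions $A_n\to A$ and scalar or $\mathscr H$-valued functions $B_n\to B$ of $X$ converge in $L^4$, then
$$\operatorname{cov}_*(A_n,B_n)=\operatorname{cov}(A_n,B_n)+(E_*-E)\{(A-EA)(B-EB)\}+o_P(n^{-1/2}). \tag{17}$$
Indeed, the centred products converge in $L^2$, and the product of the two centred sample means is $O_P(n^{-1})$.

By (15), $\operatorname{var}Y=v_j^2+o(n^{-1/2})$. So (17) gives
$$\operatorname{var}_*(Y)^{1/2}/v_j=1+\tfrac12E_*(Z^2-1)+o_P(n^{-1/2}). \tag{18}$$
Next, $E_*\psi'(Y)-\omega_n=O_P(n^{-1/2})$ and $\operatorname{cov}_*(Y,Q)\to\operatorname{cov}(Z,X-Za)=0$ in probability. Hence $\hat q$ may be replaced by $q_n$ in the numerator of (16), with error $o_P(n^{-1/2})$. The denominator tends to $\vartheta$.

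It remains to bound the bias. For $l\ne j$, the variable $Y_l=Y-v_lZ_l$ is independent of $Z_l$. Taylor's formula gives
$$|E\{\psi(Y)Z_l\}-v_lE\psi'(Y_l)|\le\tfrac12\|\psi''\|_\infty v_l^2E|Z_l|^3,\qquad|E\psi'(Y_l)-\omega_n|\le\|\psi''\|_\infty|v_l|.$$
By (3), therefore, $\operatorname{cov}\{q_n(Y),Z_l\}=O(v_l^2)$ uniformly in $l\ne j$. Now $Q-EQ=\sum_{l\ne j}Z_l(a_l-v_la/v_j)$, and the coefficients of this series are uniformly bounded in norm. Thus
$$\|\operatorname{cov}\{q_n(Y),Q\}\|=O\Big(\sum_{l\ne j}v_l^2\Big)=o(n^{-1/2}).$$
Together with (16), (17) and (18), this proves (14).

Averaging over the two halves gives $\sqrt n(\hat a-a)=n^{-1/2}\sum_{i=1}^n\mathrm{IF}(X_i)+o_P(1)$. The element $X-Za$ is centred, independent of $Z$, and has covariance $\Sigma-a\otimes a$. So $\mathrm{IF}$ is centred and square integrable, and its two terms are uncorrelated. The central limit theorem in $\mathscr H$ gives the stated limit.

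For the last assertion, $\vartheta$ is an integrable real analytic function of $t$. Its Fourier transform at $s$ is a nonzero constant times $e^{-s^2/2}\{\chi'(s)+s\chi(s)\}$, where $\chi$ is the characteristic function of $Z$. This vanishes identically only if $Z$ is Gaussian, which $\Delta_j>0$ excludes. Hence the zeros of $\vartheta$ are isolated. □
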